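# Transferring Sample Complexity Through Adaptive Reductions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Giving fresh data to each of the $T$ adaptive calls of a reduction multiplies the sample complexity by $T$. General methods for reusing data lower this factor to about $\sqrt T$. We show that under either of two kinds of regret guarantee, $T$ costs only logarithmic factors in the sample size and the regret bound. In the first setting, the reduction competes with the Bayes predictor, the feature distribution is known, and every binary problem the reduction can create has learnable class probabilities. In the second, the oracle's classifiers come from a finite class, and the reduction competes with a class containing its own outputs on a convex family of distributions. The same method bounds the sample complexity of stochastic convex optimization, in any norm, by a fat-shattering dimension of linear losses times factors polynomial in the inverse accuracy and polylogarithmic in the dimension. Example spaces are finite, and the learners are not claimed to be computationally efficient.

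## 1 Introduction

### 1.1 Motivation

Beygelzimer, Dani, Hayes, Langford and Zadrozny [1] proposed reductions as a way to carry the theory of classification into other supervised learning domains. The most basic part of that theory is a sample bound. Suppose that a domain reduces to classification and that each binary problem takes $m$ examples. How many examples does the domain take?

Parallel calls can share one sample. With adaptive calls, each binary problem depends on the earlier classifiers, and hence on the data. A reused sample is then no longer an independent draw from that problem, which violates an invariant that [1] asks reductions to respect. Fresh data for $T$ calls costs $mT$ examples, and a mechanism that must answer arbitrary adaptive queries cannot avoid a factor of $\sqrt T$ [9, 10]. This suggests that a long adaptive reduction says little about learnability. We show otherwise.

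1. **Black-box learners** (Theorem 3.1). Suppose a feature-preserving reduction turns average binary regret $r$ into Bayes regret $g(r)$, with $g$ concave. Suppose the feature distribution is known, and $m$ examples estimate the class probabilities of any problem the reduction can create to squared error $\alpha$. Then $sm$ examples give regret $(s+1)g(6\sqrt\alpha)+\sqrt\alpha$, where $s=\lceil\log_3(Tm/\alpha)\rceil$.

2. **VC classes** (Theorem 4.1). Let $H$ be a finite class of VC dimension $d$. Suppose that, on every distribution, a reduction turns answers with regret at most $r$ in $H$ into a predictor in a class $\Pi$ with regret at most $Cr$ in $\Pi$. Then $\Pi$ can be learned to regret $\epsilon$ from
$$O\!\left(\frac{C^2d}{\epsilon^2}\log^4\frac{CB}{\epsilon}\right)\text{ examples},\qquad B=\max(2,\,T\ln|H|).$$
For constant $C$, this is optimal up to the logarithmic factor.

3. **Other oracles** (Section 5). The proof of (2) also applies to loss minimization by statistical queries and to convex losses in an arbitrary norm.

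As in [1], the concern is information rather than computation. Our learners know the reduction and the family of problems, and they come from a minimax argument. They do not simply run the reduction on reused data. We also need a regret guarantee, so the theorems do not apply to error limitation alone.

### 1.2 Method

We do not try to answer the reduction's calls on the true distribution. Instead, we put a prior on that distribution and let the learner cheat by taking *advice* that depends on it. With enough advice, the learner can simply be told the reduction's output. We then repeat three steps:

1. Observe a little data, until one more observation would say little about the advice.
2. Apply the reduction's guarantee to the posterior mean distribution given the advice. This yields a predictor nearly as good as the advised one.
3. Show that the new predictor needs only a fraction of the old advice.

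After logarithmically many repetitions, the advice can be dropped. Step 2 relies on the guarantee holding for posterior means as well as for the true problem. The quantifier "for all distributions" in the definition of a reduction provides exactly this.

### 1.3 Prior Work

Regret reductions refine the error limiting reductions of [1]; see [2, 3]. The survey [4] notes that adaptive reductions are more prone to overfitting. These analyses compare regrets on the population and do not count examples. Class probability estimation, which Theorem 3.1 assumes, itself reduces to importance weighted classification [5].

The best general sample bounds we know of come from adaptive data analysis [6, 7, 8]. About $\sqrt T$ examples suffice for $T$ statistical queries of constant tolerance, and about $\sqrt T\log|H|$ for $T$ minimizations over $H$. Private multiplicative weights [11, 7] is polylogarithmic in the number of statistical queries, but polynomial in the bit length of an example. Our bounds do not depend on that length. The lower bounds of [9, 10] concern accurate answers to every query, which we never produce. Elder [12] introduced adaptive data analysis with a public prior, also with the goal of answering every query.

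Several ingredients are borrowed. Step 1 is the pinning, or correlation rounding, argument of Montanari [13] and Raghavendra and Tan [14]. Approximating a distribution by multiplicative updates, with relative entropy bounding the number of updates, comes from [11] and from Feldman's characterization of statistical query complexity [15], the closest technical antecedent of Lemma 4.4. Comparing losses through mutual information follows [16]. The contribution here is the recursion that shrinks the advice geometrically, and the transfer theorems it gives.

For convex losses, uniform convergence can fail even when learning is easy [17]. The general bounds we know of for an arbitrary norm either pass through online regret [18] or have a term linear in the dimension [19]. Section 5.2 gives an example where the online route is exponentially weaker than our bound.

### 1.4 Layout

1. Section 2 defines reductions and the two regret guarantees.
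2. Section 3 treats a black-box learner.
3. Section 4 treats a class of classifiers, through a general theorem on certificates of optimality.
4. Section 5 applies that theorem to other oracles.

## 2 Basic Definitions

### 2.1 Supervised Learning

Following [1], a domain is a triple $(K,Y,l)$, and a problem is a distribution $D$ on $Z=X\times K$. Throughout, $Z$ is finite and $l$ takes values in $[0,1]$. No bound depends on $|Z|$.

For a predictor $\pi:X\to Y$ and a class $\Pi$ of predictors, write
$$L_D(\pi)=E_{(x,k)\sim D}\,l(k,\pi(x)),\qquad \mathrm{opt}(D)=\inf_{\pi\in\Pi}L_D(\pi).$$
The *regret* of $\pi$ is $L_D(\pi)-\mathrm{opt}(D)$. A *learner* for a family $\mathcal D$ is a randomized map from independent examples to predictors. It may depend on $\mathcal D$, but not on the particular $D\in\mathcal D$.

We write $D\phi$ for $E_{z\sim D}\phi(z)$. Entropy $\mathrm{Ent}$, mutual information $I$ and relative entropy $\mathrm{KL}$ are measured in nats. We use Pinsker's inequality in the form $|P\phi-Q\phi|\le\sqrt{\mathrm{KL}(P\|Q)/2}$ for $\phi$ with values in $[0,1]$.

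### 2.2 Reductions

**Definition 2.1** *(Adaptive Reduction)* A $T$-call reduction specifies, for each $t\le T$ and each history of classifiers $h_1,\dots,h_{t-1}$, a possibly randomized map from an example $z$ to a binary example $(x',y')$. The image of $D$ under this map is the *induced problem*. The reduction also specifies an output predictor $R(h_1,\dots,h_T)$.

An importance weight $w\in[0,1]$ can be expressed by flipping $y'$ with probability $(1-w)/2$. In both definitions below, $g$ is nonnegative and nondecreasing.

**Definition 2.2** *(Bayes Transform)* Suppose $x'=x$ in every call, and let $\Pi$ contain all predictors. Let $r_t$ be the regret of $h_t$ on its induced problem, relative to all classifiers. The reduction has *Bayes transform* $g$ if $g$ is concave and, for every $D$ and all $h_1,\dots,h_T$, the output has regret at most $g(\frac1T\sum_t r_t)$.

**Definition 2.3** *(Proper Transform)* Let $H$ be a class of binary classifiers, and now let $r_t$ be the regret of $h_t$ relative to $H$. The reduction has *proper transform* $(c,g)$ on $\mathcal D$, where $c\ge1$, if for all $D\in\mathcal D$ and $h_1,\dots,h_T\in H$,
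$$R(h_1,\dots,h_T)\in\Pi,\qquad L_D(R(h_1,\dots,h_T))\le c\cdot\mathrm{opt}(D)+g(\max_t r_t).$$

In Definition 2.3, the features $x'$ may depend on the whole example. The main case is $c=1$.

### 2.3 Priors

**Lemma 2.4** *(Minimax)* Let $\Pi_0$ be a finite set of predictors and let $b:\mathcal D\to\mathbb R$. Suppose that for every finitely supported prior on $\mathcal D$, some $n$-example learner with output $\hat\pi\in\Pi_0$ has $E[L_D(\hat\pi)-b(D)]\le0$. Then one such learner has $E\,L_D(\hat\pi)\le b(D)$ for every $D\in\mathcal D$.

*Proof.* These learners form a compact polytope, on which the expected loss for each $D$ is linear. The minimax theorem gives a learner that works on any given finite subfamily. The closed sets of learners that work for the individual $D$ therefore have the finite intersection property, and so they have a common point. ∎

We may thus treat $D$ as a random variable with a known, finitely supported law. Since $L_D$ is linear in $D$, any predictor $\pi$ that is a function of a random variable $V$ satisfies
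$$E\,L_D(\pi)=E\,L_{E[D\mid V]}(\pi).\tag{1}$$

## 3 Reductions to a Black-Box Learner

For a given call and history, let $p_D(x)$ be the probability that $y'=1$ given $x$ in the problem induced by $D$.

**Theorem 3.1** *(Black-box transfer)* Suppose a $T$-call reduction has Bayes transform $g$. Let $\mathcal D$ be any family of problems with a common marginal $\mu$ on $X$, and let $m\ge1$ and $\alpha\in(0,1)$. Assume that every call and every history has an estimator which, for all $D\in\mathcal D$, maps $m$ independent examples of the induced problem to a function $\hat p:X\to[0,1]$ with
$$E\,E_{x\sim\mu}(\hat p(x)-p_D(x))^2\le\alpha.$$
Put $s=\lceil\log_3(Tm/\alpha)\rceil$. Then some learner with $sm$ examples has, for every $D\in\mathcal D$, expected regret at most
$$(s+1)\,g(6\sqrt\alpha)+\sqrt\alpha.$$

The assumption covers all histories, including inaccurate ones. On the other hand, the estimators need only work on independent samples from the problems actually induced by $\mathcal D$. The theorem compares with sample splitting as follows.

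| Method | Examples | Regret |
|---|---|---|
| Fresh data for each call | $Tm$ | $g(2\sqrt\alpha)$ |
| Theorem 3.1 | $sm$ | $(s+1)g(6\sqrt\alpha)+\sqrt\alpha$ |

*Proof.* Fix a prior, and let $\Pi_0$ be the finite set of possible outputs of the reduction. Averaging over internal randomness cannot increase squared error, so we take the estimators to be deterministic. We use the standard fact that thresholding a function $q$ at $1/2$ gives binary regret at most $2E_x|q(x)-p_D(x)|$.

A *view* $U$ consists of some examples from $D$ together with independent randomness. An *advised predictor* is a random $W\in\Pi_0$ jointly distributed with $(D,U)$. Its *leak* is $I(W;D\mid U)$.

**Start.** Run the reduction with $m$ fresh examples for each call, thresholding each estimate, and let $W$ be the output. Let $U$ contain only the feature vectors. These are independent of $D$, so this view uses no examples. Given $U$, the predictor $W$ is determined by $Tm$ binary labels, so its leak is at most $Tm$. By concavity of $g$,
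$$E\,L_D(W)\le E\,\mathrm{opt}(D)+g(2\sqrt\alpha).$$

**Step.** Suppose $(U,W)$ has leak at most $A>0$. We construct $(U',W')$ with $m$ more examples, leak at most $A/3$, and expected loss larger by at most $g(6\sqrt\alpha)$.

Let $N=\lceil A/(4\alpha)\rceil$ and $V_1=U$. For $i=1,\dots,N$:

1. Put $Q_i=E[D\mid V_i]$. Run the reduction on $Q_i$, answering each call with a Bayes classifier. This gives a history and an output $\pi_i$, both functions of $V_i$.
2. Draw a uniform call $t_i$ and a point $x_i\sim\mu$, independently of everything so far. For a problem $P$ with marginal $\mu$, let $p_i(P)$ be its class probability at $x_i$ for this call and history. The map $p_i$ is affine.
3. Draw a bit $b_i$ with mean $\frac14+\frac12p_i(D)$, and put $V_{i+1}=(V_i,t_i,x_i,b_i)$.

Given $(D,U)$, this process is independent of $W$. The chain rule and data processing give
$$\sum_{i=1}^N I(W;b_i\mid V_i,t_i,x_i)=I(W;V_{N+1}\mid U)\le A.$$
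Fix an index $i$ whose term is at most $4\alpha$, and set $W'=\pi_i$.

*The loss.* Let $P=E[D\mid V_i,W]$. Given $(V_i,t_i,x_i)$, the mean of $b_i$ is $\frac14+\frac12p_i(Q_i)$. Given $W$ as well, it is $\frac14+\frac12p_i(P)$. Pinsker's inequality therefore gives
$$E\,(p_i(P)-p_i(Q_i))^2\le8\alpha.$$
So the classifiers used to build $\pi_i$ have expected average regret at most $2\sqrt{8\alpha}\le6\sqrt\alpha$ on the problems induced by $P$. Apply the reduction's guarantee to $P$. By (1) and concavity,
$$E\,L_D(W')=E\,L_P(\pi_i)\le E\,\mathrm{opt}(P)+g(6\sqrt\alpha)\le E\,L_D(W)+g(6\sqrt\alpha).$$
The last inequality uses $\mathrm{opt}(P)\le L_P(W)$ and (1) again.

*The leak.* Draw a fresh sample $S$ of $m$ examples, and put $U'=(U,S,(t_j,x_j)_{j\le N})$. Let $\hat p_j$ be the value at $x_j$ of the estimator for the call and history of step $j$, trained on the image of $S$. If the example map is randomized, average over its randomness. Then $\hat p_j$ is a function of $(U',b_1,\dots,b_{j-1})$.

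Given $D$, that call and history are independent of $(S,x_j)$. Hence $E(\hat p_j-p_j(D))^2\le\alpha$.

Relative entropy between bits with means $a$ and $a'$ is at most $(a-a')^2/(a'(1-a'))$. Bounding the mutual information by the divergence from a bit with mean $a'=\frac14+\frac12\hat p_j$ gives
$$I(b_j;D\mid U',b_1,\dots,b_{j-1})\le\tfrac43E(\hat p_j-p_j(D))^2\le\tfrac43\alpha.$$
Since $W'$ is a function of $(U',b_1,\dots,b_{i-1})$, its leak is at most $\frac43\alpha(N-1)\le A/3$.

**End.** After $s$ steps, the view contains $sm$ examples and the leak is at most $\alpha$. The learner forms $U$ and draws $\hat\pi$ from the conditional law of $W$ given $U$. The relative entropy between the laws of $(D,U,W)$ and $(D,U,\hat\pi)$ equals the leak. Their expected losses thus differ by at most $\sqrt\alpha$. Lemma 2.4 removes the prior. ∎

## 4 Reductions to a Class of Classifiers

The next result does not need a known marginal or learnable class probabilities.

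**Theorem 4.1** *(VC transfer)* Let $H$ be a finite class of VC dimension $d\ge1$. Suppose a $T$-call reduction has proper transform $(c,g)$ on a convex family $\mathcal D$. Put $B=\max(2,T\ln|H|)$. For every integer $s\ge1$ and every $\delta\in(0,1)$, some learner with outputs in $\Pi$ and
$$O\!\left(\frac{s\,d\,B^{1/s}\log(B/\delta)}{\delta^2}\right)$$
examples has, for every $D\in\mathcal D$, expected loss at most
$$c^{s+1}\big(\mathrm{opt}(D)+(s+1)g(2\delta)\big)+\delta.$$

For $c=1$, $C\ge1$ and a target regret $\epsilon\in(0,1)$, the choice $s=\lceil\log_2B\rceil$ gives the following bounds.

| $g(r)$ | Order of $\delta$ | Examples |
|---|---|---|
| $Cr$ | $\epsilon/(Cs)$ | $O(C^2d\,\epsilon^{-2}\log^4(CB/\epsilon))$ |
| $C\sqrt r$ | $\epsilon^2/(Cs)^2$ | $O(C^4d\,\epsilon^{-4}\log^6(CB/\epsilon))$ |

The first row is nearly optimal for constant $C$. The identity reduction already requires $\Omega(d/\epsilon^2)$ examples.

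Some dependence on $T$ is also necessary. Take $\ell$-class cost sensitive classification with no features, compare all pairs of labels by their cost difference, and output the label with the most wins. It beats every other label directly or through one intermediary, so $g(r)=2r$. Here $d=1$ and $T=\binom\ell2$, while the problem needs $\Omega(\log\ell/\epsilon^2)$ examples.

### 4.1 Certificates

We use only one property of a reduction. For each distribution $Q$, it supplies a predictor and a simple class of tests, such that the predictor is good for every distribution that agrees with $Q$ on those tests. The tests may vary arbitrarily with $Q$.

Fix $c\ge1$, $\epsilon\ge0$, $\delta\in(0,1)$, $B\ge2$ and $v\ge1$. Put
$$J=\lceil\log_2(B/\delta)\rceil+4,\qquad\eta=\frac{\delta}{8J},\qquad\lambda_j=4J\,2^j\quad(0\le j\le J).$$
Since $J\ge5$ and $2^J\ge16B/\delta$, we have
$$\lambda_0\ge2\ln(2/\eta)+4,\qquad\lambda_J\ge2B/\eta.\tag{2}$$

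**Definition 4.2** *(Certificate System)* A certificate system assigns to each $Q\in\mathcal D$ a predictor $\pi_Q\in\Pi$ and a class $\Phi_Q$ of functions $Z\to[0,1]$, with three properties.

1. *Few outputs.* The set $\Pi_0=\{\pi_Q:Q\in\mathcal D\}$ has at most $e^B$ elements.
2. *Soundness.* If $P\in\mathcal D$ and $|P\phi-Q\phi|\le\delta$ for all $\phi\in\Phi_Q$, then $L_P(\pi_Q)\le c\cdot\mathrm{opt}(P)+\epsilon$.
3. *Small covers.* For each $0\le j\le J$, there is a set $N_j(Q)$ of at most $e^{v\lambda_j}$ functions $Z\to[0,1]$ such that every $\phi\in\Phi_Q$ has some $\psi\in N_j(Q)$ with $Q(|\phi-\psi|>\eta)\le e^{-\lambda_j}$.

**Theorem 4.3** *(Certificates give learners)* Suppose $\mathcal D$ is convex and has a certificate system. For every integer $s\ge1$, some learner with outputs in $\Pi_0$ and
$$(s+1)\left\lceil128\,vJB^{1/s}/\delta^2\right\rceil$$
examples has, for every $D\in\mathcal D$, expected loss at most $c^{s+1}(\mathrm{opt}(D)+(s+1)\epsilon)+\delta$.

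We prove this in the next two subsections. Write $M=64vJ/\delta^2$.

### 4.2 Short descriptions

If $P$ is close in relative entropy to a known distribution, then some good predictor for $P$ has a short description.

**Lemma 4.4** *(Description length)* Let $\mathcal C\subseteq\mathcal D$ be compact and convex, and let $Q_0\in\mathcal C$. There is a measure $\nu$ on $\Pi_0$, of total mass at most one, such that every $P\in\mathcal C$ has a predictor $\pi\in\Pi_0$ with
$$L_P(\pi)\le c\cdot\mathrm{opt}(P)+\epsilon,\qquad\ln\frac1{\nu(\pi)}\le M\,\mathrm{KL}(P\|Q_0)+\ln4.$$

*Proof.* We define moves between distributions in $\mathcal C$, each with a cost, without reference to $P$. A move from $Q$ first forms a distribution $\tilde Q$ in one of two ways.

- *Tilt.* Choose $\psi\in N_0(Q)$ and a sign, and let $\tilde Q\propto Qe^{\pm2\delta\psi}$. The cost is $2v\lambda_0$.
- *Jump at level $j<J$.* Choose $\psi\in N_j(Q)$ and $\psi'\in N_{j+1}(Q)$ such that $A=\{|\psi-\psi'|>2\eta\}$ has $Q(A)>0$. Let $\tilde Q=(1-\eta)Q+\eta\,Q(\cdot\mid A)$. The cost is $4v\lambda_j$.

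The move ends at the distribution $Q'\in\mathcal C$ minimizing $\mathrm{KL}(Q'\|\tilde Q)$. This minimum is finite, since $Q$ and $\tilde Q$ have the same support. The Pythagorean inequality for such projections [20] gives $\mathrm{KL}(P\|Q')\le\mathrm{KL}(P\|\tilde Q)$ for all $P\in\mathcal C$. So the move lowers $\mathrm{KL}(P\|\cdot)$ by at least
$$E_{z\sim P}\ln\big(\tilde Q(z)/Q(z)\big),$$
which we call its *gain*.

**Claim.** Suppose $\mathrm{KL}(P\|Q)\le B$ and $|P\phi-Q\phi|>\delta$ for some $\phi\in\Phi_Q$. Then some move from $Q$ has cost at most $M$ times its gain.

Choose $\psi_j\in N_j(Q)$ covering $\phi$ for each $j$, and define
$$A_j=\{|\psi_j-\psi_{j+1}|>2\eta\}\quad(j<J),\qquad A_J=\{|\psi_J-\phi|>\eta\}.$$
Then $Q(A_j)\le2e^{-\lambda_j}$ for $j<J$, and $Q(A_J)\le e^{-\lambda_J}$.

First suppose $P(A_j)>\eta$ for some $j<J$. Then $Q(A_j)>0$, because the relative entropy is finite. By (2), the jump for $A_j$ has gain at least
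$$P(A_j)\ln\frac{\eta}{Q(A_j)}+\ln(1-\eta)\ \ge\ \eta\Big(\lambda_j-\ln\frac2\eta-2\Big)\ \ge\ \frac{\eta\lambda_j}2.$$
Its cost is at most $8v/\eta\le M$ times its gain.

Otherwise, $P(A_j)\le\eta$ for all $j<J$. Every event $A$ satisfies $P(A)\ln(1/Q(A))\le\mathrm{KL}(P\|Q)+\ln2$. With (2), this gives $P(A_J)\le\eta$ as well. Outside $\bigcup_jA_j$, we have $|\phi-\psi_0|\le(2J+1)\eta$. Therefore
$$|P\phi-P\psi_0|\le(3J+2)\eta,\qquad|Q\phi-Q\psi_0|\le\eta+e^{-\lambda_0}\le2\eta.$$
Since $(3J+4)\eta\le\delta/2$, it follows that $|P\psi_0-Q\psi_0|\ge\delta/2$. By Hoeffding's lemma, the tilt by $\psi_0$ with the matching sign has gain at least
$$2\delta\cdot\frac\delta2-\frac{(2\delta)^2}{8}=\frac{\delta^2}2.$$
Its cost is at most $16vJ/\delta^2\le M$ times its gain. This proves the claim.

We now define $\nu$. Summing over the moves from any $Q$,
$$\sum e^{-\text{cost}}\le2e^{-v\lambda_0}+\sum_{j<J}e^{-v\lambda_j}\le\tfrac12.$$
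Give each finite sequence of moves from $Q_0$, including the empty one, the weight $\frac12e^{-\text{total cost}}$. These weights sum to at most one. Assign each weight to $\pi_Q$, where $Q$ is the endpoint of the sequence. Let $\nu$ be the average of the resulting measure and the uniform distribution on $\Pi_0$.

If $\mathrm{KL}(P\|Q_0)>B$, take $\pi=\pi_P$. It is good by soundness, and $\nu(\pi)\ge e^{-B}/2$.

Otherwise, apply the claim repeatedly, starting at $Q_0$. The relative entropy decreases, so it stays at most $B$, and the total cost is at most $M\,\mathrm{KL}(P\|Q_0)$. Every move costs at least one, so the process stops. It stops at a distribution $Q$ that agrees with $P$ within $\delta$ on $\Phi_Q$. Then $\pi_Q$ is good by soundness, and $\nu(\pi_Q)\ge\frac14e^{-M\,\mathrm{KL}(P\|Q_0)}$. ∎

### 4.3 Removing the advice

*Proof of Theorem 4.3.* Fix a finitely supported prior, and let $\mathcal C\subseteq\mathcal D$ be the convex hull of its support. Given $D$, let $z_1,z_2,\dots$ be independent examples, and write $S_n=(z_1,\dots,z_n)$. Put $N=\lceil2MB^{1/s}\rceil$.

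We maintain an integer $n$ and a predictor $W\in\Pi_0$ that is a function of $(D,S_n)$. Initially $n=0$ and $W=\pi_D$, so
$$\mathrm{Ent}(W)\le B,\qquad E\,L_D(W)\le c\,E\,\mathrm{opt}(D)+\epsilon.$$

**Step.** By the chain rule,
$$\sum_{i=n}^{n+N-1}I(W;z_{i+1}\mid S_i)\le\mathrm{Ent}(W\mid S_n).$$
Fix the index $i$ of a smallest term. Put $Q_0=E[D\mid S_i]$ and $P=E[D\mid S_i,W]$. Both lie in $\mathcal C$. They are the conditional laws of $z_{i+1}$ given $S_i$ and given $(S_i,W)$, respectively. Hence
$$E\,\mathrm{KL}(P\|Q_0)=I(W;z_{i+1}\mid S_i)\le\mathrm{Ent}(W\mid S_n)/N.\tag{3}$$

Let $W'$ be the predictor that Lemma 4.4 gives for $Q_0$ and $P$. It is a function of $(S_i,W)$, and hence of $(D,S_i)$. The measure $\nu$ depends only on $S_i$, so
$$\mathrm{Ent}(W'\mid S_i)\le E\ln\frac1{\nu(W')}\le\frac{\mathrm{Ent}(W\mid S_n)}{2B^{1/s}}+\ln4.\tag{4}$$
Because $W\in\Pi$, we have $\mathrm{opt}(P)\le L_P(W)$. Applying (1) twice,
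$$E\,L_D(W')=E\,L_P(W')\le c\,E\,L_P(W)+\epsilon=c\,E\,L_D(W)+\epsilon.\tag{5}$$
Replace $(n,W)$ by $(i,W')$.

**End.** After $s$ steps we have $n\le sN$. Iterating (4) and (5) gives
$$\mathrm{Ent}(W\mid S_n)\le2^{-s}+2\ln4<4,\qquad E\,L_D(W)\le c^{s+1}\big(E\,\mathrm{opt}(D)+(s+1)\epsilon\big).$$
One more use of (3) gives an index $i<n+N$ with $I(W;z_{i+1}\mid S_i)\le4/N$.

The learner reads $S_i$ and draws $\hat\pi$ from the conditional law of $W$ given $S_i$. The relative entropy between the laws of $(S_i,W,z_{i+1})$ and $(S_i,\hat\pi,z_{i+1})$ is at most $4/N$. Given $D$, the example $z_{i+1}$ is independent of both predictors. Their expected losses therefore differ by at most $\sqrt{2/N}\le\delta$. Lemma 2.4 completes the proof. ∎

### 4.4 The certificates of a reduction

*Proof of Theorem 4.1.* For $Q\in\mathcal D$, run the reduction on $Q$, answering each call with an exact error minimizer in $H$. Let $\pi_Q$ be the output. There are at most $|H|^T\le e^B$ outputs.

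For each call $t$ of this run and each $h\in H$, let $\phi_{t,h}(z)$ be the probability that $h$ misclassifies the binary example made from $z$. Let $\Phi_Q$ consist of these functions. If $P$ and $Q$ agree within $\delta$ on $\Phi_Q$, then every answer in the run has regret at most $2\delta$ under $P$. So soundness holds with $\epsilon=g(2\delta)$.

For the covers we use Haussler's theorem [21]. For any distribution and any $u\in(0,1)$, the class $H$ has a subset of size at most $e(d+1)(2e/u)^d$ that approximates every member with disagreement probability at most $u$.

Apply this to each of the $T$ problems induced by $Q$, with $u=\eta e^{-\lambda_j}$. If $h'$ approximates $h$, then $Q|\phi_{t,h}-\phi_{t,h'}|\le u$, and Markov's inequality gives the covering property. By (2) and $\ln T\le J$, the logarithm of the total cover size is at most
$$\ln T+\ln(e(d+1))+d\big(\lambda_j+\ln(2e/\eta)\big)\le2d\lambda_j.$$
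Theorem 4.3 now applies with $v=2d$. ∎

## 5 To Other Oracles

### 5.1 Statistical queries

A statistical query of tolerance $\tau$ asks for $D\phi$ to within $\tau$, for a function $\phi:Z\to[0,1]$ [22].

**Theorem 5.1** *(Statistical query transfer)* Suppose a deterministic algorithm makes $T$ adaptive queries of tolerance $\tau\in(0,1)$. Suppose that for every $D$ in a convex family, and for all valid answers, it outputs a predictor in $\Pi$ with regret at most $\epsilon$. Put $B=\max(2,T\ln(2+1/\tau))$. Then for every integer $s\ge1$,
$$O\big(sB^{1/s}\log(B/\tau)/\tau^2\big)$$
examples suffice for expected regret $(s+1)\epsilon+\tau/2$ on that family.

Any fixed positive power of $T$ can thus replace $\sqrt T$, at the price of a constant factor in the regret and an additive $\tau/2$. If a logarithmic factor in the regret is allowed, $O(\log^2(B/\tau)/\tau^2)$ examples suffice.

*Proof.* Given $Q$, answer each query $\phi$ by rounding $Q\phi$ to the nearest multiple of $\tau$. Let $\pi_Q$ be the output and let $\Phi_Q$ be the set of queries asked. There are at most $e^B$ answer sequences. The same answers are valid for any $P$ that agrees with $Q$ within $\delta=\tau/2$ on $\Phi_Q$. Finally, $\Phi_Q$ is its own cover, with $v=1$. Apply Theorem 4.3. ∎

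### 5.2 Convex losses

Let $X$ be a single point, and let $Y\subset\mathbb R^q$ be compact and convex, with $\Pi=Y$. Let $G\subset\mathbb R^q$ be compact and symmetric. Suppose $Y$ has diameter at most one in the seminorm $\|y\|=\max_{u\in G}\langle u,y\rangle$. Suppose also that each $l(k,\cdot)$ is the restriction of a convex function on $\mathbb R^q$ whose subgradients at points of $Y$ lie in $G$.

Let $\mathrm{fat}(\gamma)$ be the fat-shattering dimension of the *linear* losses. This is the largest number of vectors $u_i\in G$ for which there are thresholds $\theta_i$ such that every sign pattern $\sigma$ has some $y\in Y$ with $\sigma_i(\langle u_i,y\rangle-\theta_i)\ge\gamma$ for all $i$.

Let $A\ge2$ be such that $Y$ contains a $\rho$-net of size at most $e^{A/\rho}$ for every $\rho\in(0,1)$. By the volume bound, $A=2q$ always works.

**Theorem 5.2** *(Convex to linear transfer)* There is an absolute constant $c_1>0$ with the following property. For $\epsilon\in(0,1)$ and $s=\lceil\log_2(A/\epsilon)\rceil$, some learner has expected regret at most $\epsilon$ on every distribution, using
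$$O\!\left(\frac{s^4\,\big(1+\mathrm{fat}(c_1\epsilon/s^3)\big)}{\epsilon^2}\right)\text{ examples}.$$

For an example, let $Y$ be the nondecreasing vectors in $[0,1]^q$, and let $G$ be the $\ell_1$ ball. Rounding coordinates shows that $A=O(\log q)$. The extreme points of $Y$ are thresholds, so linear losses have Rademacher complexity $O(n^{-1/2})$, and $\mathrm{fat}(\gamma)=O(\gamma^{-2})$.

At constant accuracy, the theorem gives $(\log\log q)^{O(1)}$ examples. In contrast, an online adversary performing binary search with random signs forces constant average regret for $\Omega(\log q)$ rounds. Any bound obtained from worst-case online regret is therefore $\Omega(\log q)$.

*Proof.* Put $\delta=\epsilon/(4(s+1))$ and $B=A/\delta$. Then $B^{1/s}=O(1)$ and $J=O(s)$. Fix a $\delta$-net of $Y$ with at most $e^B$ points.

Given $Q$, let $y_Q$ minimize $L_Q$, and let $\pi_Q$ be a nearest net point. By first-order optimality, there are subgradients $u_k$ of $l(k,\cdot)$ at $y_Q$ such that $\langle E_Qu_k,\,y-y_Q\rangle\ge0$ for all $y\in Y$. Let $\Phi_Q$ consist of the functions
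$$\phi_y(k)=\tfrac12\big(1+\langle u_k,y-y_Q\rangle\big),\qquad y\in Y.$$
If $P$ agrees with $Q$ within $\delta$ on $\Phi_Q$, then for every $y\in Y$,
$$L_P(y)-L_P(y_Q)\ge\langle E_Pu_k,\,y-y_Q\rangle\ge-2\delta.$$
Rounding to the net costs at most $\delta$. So soundness holds with $c=1$ and additive error $3\delta$.

For the covers we use the following consequence of Rudelson and Vershynin [23, Theorem 4.4]. There are absolute constants $C_0,c_0>0$ such that, for $a\in(0,1)$ and $\eta\in(0,1/2)$, every set $F\subseteq[0,1]^n$ that is $\eta$-separated in the maximum norm satisfies
$$\ln|F|\le C_0f\,(\ln(2n/\eta))^{1+a}.$$
Here $f\ge1$ is any upper bound on the fat-shattering dimension of $F$ at scale $c_0a\eta$.

Fix $\lambda=\lambda_j$. Let $F\subseteq\Phi_Q$ be maximal subject to $Q(|\phi-\psi|>\eta)>e^{-\lambda}$ for all distinct $\phi,\psi\in F$. By maximality, $F$ has the covering property. We may assume $|F|\ge2$.

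The points of $Y$ indexing $F$ are more than $2\eta$ apart, so $\ln|F|\le A/\eta=8JB$. Draw $n=\lceil2e^\lambda\ln|F|\rceil$ points from $Q$. By a union bound over pairs, $F$ is $\eta$-separated on these points with positive probability. Moreover, $\ln(2n/\eta)=O(\lambda)$.

Take $a=1/J$. Since $\lambda\le4J2^J$, we have $\lambda^a=O(1)$. The cited bound gives
$$\ln|F|=O\big(\lambda\,(1+\mathrm{fat}(c_0\eta/J))\big),$$
and $\eta/J=\Omega(\epsilon/s^3)$. Theorem 4.3 now gives the stated sample size, with regret at most $3(s+1)\delta+\delta\le\epsilon$. ∎

## 6 Conclusion

Under either regret guarantee studied here, and with the stated assumptions on the oracle, an adaptive reduction is a proof of learnability. Apart from any effect on the transform $g$, its length costs only logarithmic factors in the sample size and the regret bound.

Three questions remain. The first is whether a computationally efficient learner can achieve these bounds. The second is whether Theorem 4.1 extends to reductions whose outputs leave the class they compete with; inequality (5) is where our proof needs them to stay inside it. The third is the exact power of the logarithm.
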